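\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SPD}{\mathbb{S}_{++}^{n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{WHICH PARAMETERIZED COVARIANCE METRICS\\ MINIMIZE EVERY CONVEX OBJECTIVE?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Riemannian metric on covariance matrices can be tuned to condition a problem
at its solution. We determine when descent in that metric reaches the solution
at all. For the family with weight $x^py^q+x^qy^p$, $p\ge q$, and every size
$n\ge5$, the gradient flow minimizes every smooth coercive convex objective from
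every start if and only if $p=1$ and $0<q\le1$. This is the segment from
Bures--Wasserstein geometry, excluded, to affine-invariant geometry, included.
Only two of its members are Hessian metrics, and for the others we replace the
mirror descent argument by an induction over the faces of the cone. Off the
segment there are two kinds of failure. If $p<1$ or $p+q<1$, an open set of
trajectories stalls on a strongly convex $2\times2$ quadratic. Otherwise every
trajectory of finite length ends at a minimizer, but a trajectory can wind
forever around a non-optimal circle. Winding is impossible for analytic
objectives when $p\ge2$ and $p+q>2$. The tuned member $p=q=r/2$ thus has a global
guarantee only at $r=2$. We give a safeguarded iteration that keeps its
conditioning and converges globally.
\end{abstract}

\noindent\textbf{Index Terms:} Covariance matrices, Riemannian optimization,
global convergence, kernel metrics, mirror descent

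\section{INTRODUCTION}

Many estimation problems minimize a convex function of a covariance matrix that
stays finite at singular matrices. Weighted least squares is the basic example.
A Riemannian gradient method handles the constraint through its metric, which
slows the motion near the boundary of the positive-definite cone $\SPD$. The
metric therefore has two jobs. It preconditions the problem near the solution,
and it must keep the boundary from trapping the iterates on the way there.

The first job has been studied closely. Han et al.\ \cite{han} and Zhou et al.\
\cite{zhou} compare metrics through the Riemannian Hessian at the solution. Li,
Mishra, Jawanpuria and Mostajeran \cite{li} place the Euclidean,
Bures--Wasserstein (BW) and affine-invariant metrics in a $(p,q)$ family of kernel
metrics \cite{hiai}. For pure-power Hessians they show that the diagonal member
$p=q=r/2$ is optimal at the right exponent $r$, and they give rules for estimating
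that exponent. Their analysis is local.

For the second job, the standard theory covers Hessian metrics, whose flows
minimize convex functions because a Bregman divergence decreases \cite{abb}. On
the orthant every power scaling is a Hessian metric, and such scalings are studied
in \cite{tseng,qianliao}. For matrices this fails because eigenvectors rotate.
Under equality constraints, affine scaling can miss the optimum of a semidefinite
program \cite{muramatsu,mv}, and Qian et al.\ \cite{qls} repair the primal method
with a step-size rule. Spurious boundary points of mirror flows are studied in
\cite{ding}, and Bolte and Pauwels \cite{bp} construct a Hessian flow with two
accumulation points. None of these results says which metrics in the $(p,q)$
family solve convex problems.

\textbf{Contributions.} We answer that question for all real $p$ and $q$
(Theorem~\ref{thm:main}). The positive half is a convergence theorem for a class
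of non-Hessian kernel metrics, in continuous and discrete time. It needs neither
strong convexity nor a \L{}ojasiewicz inequality, and it does not assume that the
trajectory has a limit. The negative half uses strongly convex objectives with
positive-definite minimizers, so the local theory of \cite{li} applies to every
counterexample. We then treat analytic objectives, compute the conditioning that
a global guarantee costs inside the family, and remove that cost by a safeguard.

\section{THE FLOW AND THE CLASSIFICATION}
\label{sec:flow}

\textbf{The flow.}
Write $\ip AB=\tr(A^\top B)$ and $|A|$ for the Frobenius norm. The letters $c,C$
denote positive constants that may change from line to line, and $a\asymp b$
means $cb\le a\le Cb$. Let $X\in\SPD$ have eigenvalues $d_i$. Matrix entries refer
to an eigenbasis of $X$ unless we say otherwise. For a symmetric function $k(x,y)$,
let $k_X[G]$ be the matrix with entries $k(d_i,d_j)G_{ij}$.

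A \emph{weight} is a continuous, positive, symmetric function $\phi$ on
$(0,\infty)^2$. The gradient flow of $f$ in the kernel metric of weight $\phi$ is
\begin{equation}
\dot X=-\phi_X[G],\qquad G=\nabla f(X).
\label{eq:flow}
\end{equation}
Along it $f$ decreases at the rate $D=\sum_{i,j}\phi(d_i,d_j)G_{ij}^2$. Up to a
constant that only rescales time, the family of \cite{li} has the weights
\[
\phi_{p,q}(x,y)=\tfrac12(x^py^q+x^qy^p),\qquad r=p+q .
\]
We take $p\ge q$ throughout. The Euclidean, BW and affine-invariant members are
$(0,0)$, $(1,0)$ and $(1,1)$.

\textbf{The objectives.}
Call $f$ \emph{admissible} if it is convex and $C^2$ on an open convex
neighborhood of the closed cone $\mathbb S^n_+$, and its sublevel sets in that
cone are bounded. Let $f_\star$ be its minimum on the cone. A weight is
\emph{universal} in size $n$ if, for every admissible $f$ and every
$X_0\in\SPD$, each solution of \eqref{eq:flow} stays in $\SPD$ for all $t\ge0$ and
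satisfies $f(X(t))\to f_\star$. Objectives whose sublevel sets are compact in the
open cone raise no such question, since every metric minimizes them. Lengths of
trajectories are Euclidean.

\begin{theorem}[Classification]
\label{thm:main}
Let $p\ge q$ be real and $r=p+q$.
\begin{enumerate}
\item[(i)] If $p=1$ and $0<q\le1$, then $\phi_{p,q}$ is universal in every size.
\item[(ii)] If $p<1$ or $r<1$, there is a strongly convex quadratic in size $2$,
with a positive-definite minimizer, for which all trajectories from a nonempty
open set have finite length and end at singular matrices.
\item[(iii)] In all other cases the flow of every admissible $f$ exists for all
time, and each trajectory of finite length converges to a minimizer. However,
there is a $C^\infty$ strongly convex $f$ in size $5$, with bounded Hessian and a
positive-definite minimizer, that has a trajectory with
$\lim f(X(t))>f_\star$.
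\end{enumerate}
Hence, for each $n\ge5$, the weight $\phi_{p,q}$ is universal if and only if $p=1$
and $0<q\le1$.
\end{theorem}

Part (i) is proved in Proposition~\ref{prop:conv}, part (ii) in
Proposition~\ref{prop:stall}, and part (iii) in Propositions~\ref{prop:length}
and~\ref{prop:wind}. A counterexample passes to larger sizes through the block
objective $f(X_{11})+|X_{12}|^2+|X_{22}-I|^2$, whose flow preserves $X_{12}=0$,
$X_{22}=I$.

\textbf{The mirror coordinate.}
Fix $f$ and $X_0$. Put $\mathcal K=\{X\succeq0:f(X)\le f(X_0)\}$ and choose $R$
with $X\preceq\frac R2I$ on $\mathcal K$. Define
\begin{equation}
h(x)=1+\int_x^R\frac{ds}{\phi(s,s)},\qquad
\phi_h(x,y)=\frac{x-y}{h(y)-h(x)},\qquad M=\frac{\phi}{\phi_h},
\label{eq:h}
\end{equation}
with $\phi_h(x,x)=\phi(x,x)$, so that $M(x,x)=1$. By the Daleckii--Krein formula
\cite{bhatia}, the matrix $Y=h(X)\succeq I$ satisfies
\begin{equation}
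\dot Y=M_X[G].
\label{eq:Y}
\end{equation}
Mirror descent is the case $M\equiv1$. For $\phi_{p,q}$ the function $M$ depends
only on $\rho=y/x$, and as $\rho\to0$,
\begin{equation}
M\asymp\rho^{1-p}\quad(r>1),\qquad M\asymp\rho^{1-p}\log(1/\rho)\quad(r=1).
\label{eq:corner}
\end{equation}
The universal members are therefore exactly those with $h(0^+)=\infty$ and
$M\asymp1$. For $p=1$ and $0<q<1$ the limit of $M$ is $1/(2q)$, and on the
segment $M\equiv1$ holds only at $q=\frac12$ and $q=1$.

Suppose $M\ge c$, where necessarily $c\le1$. Since $Y$ is diagonal and
$M(x,x)=1$, equation \eqref{eq:Y} and Cauchy--Schwarz give
\begin{equation}
\ip{Y}{\dot Y}=\ip YG,\qquad
\ip G{\dot Y}\ \ge\ c|G|^2+(1-c)\frac{\ip GY^2}{|Y|^2}.
\label{eq:radial}
\end{equation}
These two relations force dual feasibility whenever the gradient settles.

\begin{lemma}[Positivity of the limiting gradient]
\label{lem:radial}
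Let $Y(t)\succeq0$ and $G(t)$ be locally Lipschitz symmetric matrices on
$[0,\infty)$ that satisfy \eqref{eq:radial} almost everywhere. Assume
$|Y|\ge\frac12$ and $\int|\dot G|<\infty$. Then $G_\infty=\lim G(t)$ is positive
semidefinite. If $G_\infty\ne0$, then $|Y|\to\infty$ and
$Y/|Y|\to G_\infty/|G_\infty|$.
\end{lemma}

\begin{proof}
Put $b=|Y|$ and $\beta=\dot b=\ip GY/b$. Then $|\beta|\le|G|$, so $b\le C(1+t)$.
By \eqref{eq:radial},
\[
\dot\beta=\frac{\ip G{\dot Y}-\beta^2+\ip{\dot G}Y}{b}
\ \ge\ c\,\frac{|G|^2-\beta^2}{b}-|\dot G| .
\]
Thus $\beta$ converges and $\int(|G|^2-\beta^2)(1+t)^{-1}dt<\infty$. Its limit is
therefore $\pm|G_\infty|$, and it is nonnegative because $b$ stays positive. If
$G_\infty\ne0$, then $b\to\infty$ and $\ip{G_\infty}{Y/b}\to|G_\infty|$, which
proves the claims.
\end{proof}

\begin{proposition}[Finite length implies optimality]
\label{prop:length}
Let $p\ge1$, $r\ge1$, and let $f$ be admissible. The flow exists for all time, and
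every trajectory of finite length converges to a minimizer.
\end{proposition}

\begin{proof}
Here $h(0^+)=\infty$, and $M\ge c$ by \eqref{eq:corner}. By \eqref{eq:radial},
$|Y|$ grows at most linearly, which gives global existence. Finite length gives
$\int|\dot G|<\infty$, so $G_\infty\succeq0$ by Lemma~\ref{lem:radial}. For every
$\delta>0$ we have $\ip XY\le n\delta|Y|+nRh(\delta)$. Dividing by $|Y|$ and using
the last part of the lemma gives $\ip{G_\infty}{X_\infty}=0$. These are the
optimality conditions on the cone.
\end{proof}

\section{CONVERGENCE ON THE SEGMENT}
\label{sec:conv}

Call a weight \emph{mirror-like} if $h(0^+)=\infty$ and, on each square
$(0,R]^2$, the weight is bounded, $M\asymp1$, and $M(x,y)$ tends to a limit $m_0$
as $h(y)/h(x)\to\infty$. The members with $p=1$ and $0<q\le1$ are mirror-like.

Nothing bounds the length of a trajectory in advance, so Lemma~\ref{lem:radial}
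does not apply directly. We rescale one group of eigenvalues of $Y$ at a time and
show that convexity makes the gradient constant in the rescaled limit. For exact
mirror flows, a related limit, in which the primal variable minimizes over the
kernel of the rescaled dual variable, appears in the work of Berthier and
Pillaud-Vivien \cite{bpv}.

\begin{proposition}[Global convergence]
\label{prop:conv}
Every mirror-like weight is universal in every size.
\end{proposition}

\begin{proof}
By \eqref{eq:Y}, $Y$ is Lipschitz in time, so the flow exists for all $t\ge0$. Let
$f_\infty=\lim f(X(t))$, and note that $\int D\,dt<\infty$. For each $\delta>0$ we
have $|XGX|^2\le C_\delta D+C\delta^2$. Since $X$ is also Lipschitz in time,
\begin{equation}
XGX\to0 .
\label{eq:XGX}
\end{equation}
We will use the standard inequality
\begin{equation}
c\,|\nabla f(X')-\nabla f(X)|^2\le f(X')-f(X)-\ip{\nabla f(X)}{X'-X},
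\qquad X,X'\in\mathcal K .
\label{eq:coco}
\end{equation}
It follows by bounding $f$ at $X'-\tau(\nabla f(X')-\nabla f(X))$, for a small
fixed $\tau$, from below by its tangent at $X$ and from above by its Taylor
expansion at $X'$.

For a subspace $E$, let $F(E)$ be the face of matrices $X\succeq0$ with range in
$E$. Let $y_1\le\dots\le y_n$ be the eigenvalues of $Y$, and set $y_0=1$ and
$y_{n+1}=\infty$. When $y_j<y_{j+1}$, let $P_j$ project onto the first $j$
eigenvectors, so that $|\dot P_j|\le C/(y_{j+1}-y_j)$. Say that times
$t_m\to\infty$ \emph{isolate} a subspace $E$ of dimension $j$ if
$y_{j+1}(t_m)/y_j(t_m)\to\infty$ and $P_j(t_m)$ tends to the projector $P$ onto
$E$. Every limit point of $X(t_m)$ then lies in $F(E)$. We prove by induction on
$j$ that
\begin{equation}
\min_{F(E)}f=f_\infty\qquad\text{for every isolated subspace $E$ of dimension $j$.}
\label{eq:claim}
\end{equation}
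Every sequence isolates $\R^n$, so the case $j=n$ is the proposition. For $j=0$ we
have $X(t_m)\to0$, and \eqref{eq:claim} is clear. Let $j\ge1$.

\emph{Choice of times.} Choose $K_m\to\infty$ with
$K_my_j(t_m)=o(y_{j+1}(t_m))$. Start at $\tau=t_m$. Whenever some
$t\in[\tau,\tau+K_my_j(\tau)]$ has $y_j(t)<\frac12y_j(\tau)$, replace $\tau$ by
$t$. This process stops because $y_j\ge1$, and it advances time by at most
$2K_my_j(t_m)$. Over that time $y_{j+1}$ changes by a factor $1+o(1)$ and $P_j$
changes by $o(1)$. The final times therefore still isolate $E$. Rename them $t_m$
and put $\lambda_m=y_j(t_m)$. Then
\begin{equation}
y_j(t)\ge\tfrac12\lambda_m\qquad\text{for }t_m\le t\le t_m+K_m\lambda_m .
\label{eq:pick}
\end{equation}
If $\lambda_m$ has a bounded subsequence, some limit point of $X(t_m)$ has range
exactly $E$. By \eqref{eq:XGX} its gradient vanishes on $E\times E$, which proves
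\eqref{eq:claim}. So assume $\lambda_m\to\infty$.

\emph{The rescaled limit.} Set $Z_m(s)=\lambda_m^{-1}(P_jYP_j)(t_m+\lambda_ms)$.
Uniformly for bounded $s\ge0$, we have $P_j\to P$ and $|\dot P_jYP_j|\to0$. Hence
\begin{equation}
Z_m'(s)=P_jM_X[G]P_j+o(1).
\label{eq:Zm}
\end{equation}
Along a subsequence, $Z_m$ converges locally uniformly to a Lipschitz path
$Z(s)\succeq0$ of operators on $E$. By \eqref{eq:pick}, $|Z(s)|\ge\frac12$, so
$E_s=\ker Z(s)$ is a proper subspace of $E$.

Whenever $s_m\to s$, the times $t_m+\lambda_ms_m$ isolate $E_s$. By the induction
hypothesis, every limit point of $X$ at these times minimizes $f$ on $F(E_s)$. By
\eqref{eq:coco}, all such minimizers have the same gradient. Let $\bar G(s)$ be
its compression to $E$. Since $s_m\to s$ was arbitrary, $\bar G$ is continuous and
$(P_jGP_j)(t_m+\lambda_ms)\to\bar G(s)$ locally uniformly. Optimality on the face
gives
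\begin{equation}
v^\top\bar G(s)v\ge0\qquad(v\in E_s).
\label{eq:face}
\end{equation}

\emph{Complementarity.} Let $i,k\le j$ and $d_i\ge\delta$. Then
$\phi(d_i,d_k)\ge c_\delta/y_j$. This follows from $\phi\asymp\phi_h$ if
$d_k\le\delta/2$, and from continuity otherwise. Therefore
$|XP_jGP_j|^2\le C_\delta\,y_jD+C\delta^2$. On a bounded interval of $s$ we have
$y_j=O(\lambda_m)$ and $\int\lambda_mD\,ds=\int D\,dt\to0$. So $XP_jGP_j\to0$ in
$L^2(ds)$ on that interval. For each $s$, choose $s_m\to s$ along which this
product tends to zero, and take a limit point of $X$. This gives a matrix
$\bar X(s)\in F(E)$ with
\begin{equation}
f(\bar X(s))=f_\infty,\qquad Z(s)\bar X(s)=0,\qquad\bar G(s)\bar X(s)=0 .
\label{eq:comp}
\end{equation}
No continuity of $\bar X$ is needed.

\emph{The limiting gradient is constant.} Fix $s_0$, and write $Z_0=Z(s_0)$ and
$G_0=\bar G(s_0)$. Let $\Pi$ project onto $E_{s_0}$ and put $Q=P-\Pi$. For $s$ near
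$s_0$ and $m$ large, the $j$ nonzero eigenvalues of $Z_m(s)$ split into a group
near zero and a group bounded away from zero. The spectral projectors of the two
groups are close to $\Pi$ and $Q$, and $M$ is close to $m_0$ on pairs with one
eigenvalue in each group. Integrating \eqref{eq:Zm} and letting $m\to\infty$
therefore gives
\begin{equation}
Q\,(Z(s)-Z_0)\,\Pi=(s-s_0)\,m_0\,QG_0\Pi+o(|s-s_0|).
\label{eq:cross}
\end{equation}
Put $U=\bar X(s)^{1/2}$ and $\Delta=|\bar G(s)-G_0|$. By \eqref{eq:comp},
$Z(s)U=0$ and $|G_0U|\le C\Delta$. The first relation gives
\[
Z_0QU=-Q(Z(s)-Z_0)\Pi U-Q(Z(s)-Z_0)QU .
\]
Now $Z_0$ is invertible on the range of $Q$, and
$|G_0\Pi U|\le C(\Delta+|QU|)$. With constants depending on $s_0$,
\eqref{eq:cross} yields
\[
|QU|\le C|s-s_0|\,\bigl(\Delta+|QU|+o(1)\bigr).
\]
Since $\Delta\to0$ as $s\to s_0$, we obtain $|QU|=o(|s-s_0|)$.

Next, \eqref{eq:face} gives $\ip{G_0\Pi U}{\Pi U}\ge0$. Substitute
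$\Pi U=U-QU$ in this inequality, and apply \eqref{eq:coco} to $\bar X(s_0)$ and
$\bar X(s)$ using \eqref{eq:comp}. The result is
\[
c\Delta^2\le-\ip{G_0U}{U}\le2|G_0U|\,|QU|+C|QU|^2\le C\Delta|QU|+C|QU|^2 .
\]
Hence $\Delta\le C|QU|=o(|s-s_0|)$. So $\bar G$ has derivative zero at every
$s_0$, and it is constant.

\emph{Conclusion.} By \eqref{eq:Zm}, the pair $(Z_m,P_jGP_j)$ satisfies
\eqref{eq:radial} up to $o(1)$. Both relations pass to the limit after integration
over any bounded interval, so $(Z,\bar G)$ satisfies \eqref{eq:radial} almost
everywhere. Lemma~\ref{lem:radial} gives $\bar G\succeq0$ on all of $E$. Together
with \eqref{eq:comp}, this shows that $\bar X(0)$ minimizes $f$ on $F(E)$, which
is \eqref{eq:claim}.
\end{proof}

\textbf{A convergent iteration.}
Take the Riemannian gradient step in the mirror coordinate,
\begin{equation}
X_k(\tau)=h^{-1}\bigl(h(X_k)+\tau M_{X_k}[\nabla f(X_k)]\bigr),\qquad
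X_{k+1}=X_k(\tau_k).
\label{eq:iter}
\end{equation}
The initial velocity of $X_k(\tau)$ is $-\phi_{X_k}[\nabla f(X_k)]$. Fix
$\bar\tau>0$. Let $\tau_k$ be the first of $\bar\tau,\bar\tau/2,\dots$ for which
$X_k(\tau)$ is defined and $f(X_k(\tau))\le f(X_k)-\frac\tau2D(X_k)$. Each trial
costs one eigendecomposition. The additive constant in $h$ cancels, so $R$ need
not be known.

\begin{proposition}[Discrete time]
\label{prop:iter}
Let $\phi$ be mirror-like. Assume that $\phi(x,x)$ is $C^1$ and equals $x^{r_0}$
near zero for some $r_0>1$. Then the iteration \eqref{eq:iter} satisfies
$f(X_k)\to f_\star$ for every admissible $f$ and every $X_0\in\SPD$.
\end{proposition}

\begin{proof}
We first bound the steps from below. Put $\psi=h^{-1}$ and $\alpha=1/(r_0-1)$. On
$[1,\infty)$ we have $-\psi'\asymp y^{-\alpha-1}$ and
$|\psi''|\le Cy^{-\alpha-2}$. For $1\le y_1\le y_2\le y_3$, the integral formulas
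for divided differences give
\[
|\psi[y_1,y_2]|\asymp\frac{y_1^{-\alpha}}{y_2},\qquad
|\psi[y_1,y_2,y_3]|\le\frac{Cy_1^{-\alpha}}{y_2y_3}
\le C\,\bigl|\psi[y_1,y_2]\,\psi[y_1,y_3]\bigr|^{1/2}.
\]
Write $\|A\|_Y^2=-\ip A{\mathrm D\psi(Y)[A]}$. By the second-order
Daleckii--Krein formula,
\begin{equation}
\bigl|\ip{A_1}{\mathrm D^2\psi(Y)[A_2,A_3]}\bigr|
\le C\sum_{\rm cyclic}|A_1|\,\|A_2\|_Y\|A_3\|_Y .
\label{eq:tri}
\end{equation}
Fix $X_k\in\mathcal K$, and put $G=\nabla f(X_k)$, $V=M_{X_k}[G]$ and
$Y(\tau)=h(X_k)+\tau V$. The norms $|G|$ and $|V|$ are uniformly bounded, so
$Y(\tau)\succeq I$ for $\tau$ below a uniform threshold. The function
$\mathcal N(\tau)=\|G\|_{Y(\tau)}^2+\|V\|_{Y(\tau)}^2$ has
$\mathcal N(0)\asymp D(X_k)$, and $|\mathcal N'|\le C\mathcal N$ by
\eqref{eq:tri}. Hence $|X_k'(\tau)|^2$ and $|\ip G{X_k''(\tau)}|$ are at most
$CD(X_k)$, and
\[
f(X_k(\tau))\le f(X_k)+\ip G{X_k(\tau)-X_k}+C|X_k(\tau)-X_k|^2
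\le f(X_k)-(\tau-C\tau^2)D(X_k).
\]
So $\inf_k\tau_k>0$ and $\sum_kD(X_k)<\infty$, which gives \eqref{eq:XGX}.

Now give step $k$ the duration $\tau_k$. Interpolate $Y$ linearly, and hold $X$,
$G$ and $D$ constant on each step. Then \eqref{eq:Y} holds almost everywhere,
$\int D\,dt<\infty$, and $|Y-h(X)|\le C$. This bounded discrepancy moves the
eigenvalues by $O(1)$, and it moves spectral projectors across a diverging gap by
$o(1)$. The proof of Proposition~\ref{prop:conv} uses no finer information, so it
applies.
\end{proof}

\section{FAILURE OFF THE SEGMENT}
\label{sec:fail}

\subsection{Stalling}

A small eigenvalue $y$ decays at a rate of order $y^{p+q}$, while its eigenvector
turns at a rate of order at most $y^q$. The available rotation is bounded by a
multiple of $\int_0y^{-p}dy$, which is finite exactly when $p<1$.

\begin{proposition}[Stalling]
\label{prop:stall}
Theorem~\ref{thm:main}(ii) holds. Moreover, for $p=q\in[\frac12,1)$, the iteration
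\[
X_+=X-tV+\tfrac12t^2VX^{-1}V,\qquad V=\phi_X[\nabla f(X)],
\]
of \cite[Algorithm~1]{li} stays away from the minimizer of the same quadratic,
from an open set of starts, for all step sizes below a fixed threshold.
\end{proposition}

\begin{proof}
Write $X=xuu^\top+yww^\top$ with $u=(\cos\theta,\sin\theta)$ and
$w=(-\sin\theta,\cos\theta)$. The flow is
\[
\dot x=-x^rG_{uu},\qquad\dot y=-y^rG_{ww},\qquad
\dot\theta=-\phi(x,y)\,G_{uw}/(x-y).
\]

\emph{The case $p<1$.} In the standard basis, take
\[
f(X)=\tfrac12(X_{11}-1)^2+\tfrac12(X_{22}-2)^2+\tfrac12(X_{22}-5X_{12}+3)^2 .
\]
It vanishes at $\bigl(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\bigr)\succ0$.
Fix a small $\delta$. On the box $|x-1|\le\delta$, $|\theta|\le\delta^2$,
$0<y\le\delta^2$, we have $f\ge6$, $G_{uu}=x-1+O(\delta^2)$ and
$G_{ww}=1+O(\delta^2)$. So the flow points inward on the faces $|x-1|=\delta$, the
eigenvalue $y$ decreases, and $|d\theta/dy|\le Cy^{-p}$. If
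$|\theta(0)|<\delta^2/2$ and $y(0)$ is small, the trajectory stays in the box,
$y\to0$, and $\theta$ has finite variation. Finally, $G_{uu}$ is affine and
increasing in $x$, with a smooth zero $x^\circ(\theta,y)$. Hence
$\frac d{dt}|x-x^\circ|\le-|\dot x|+|\dot x^\circ|$, and $x$ has finite variation
too.

\emph{The case $r<1$.} Take $f(X)=(\tr X-2)^2+\frac12|X-I|^2$, which is minimized
at $I$. Its gradient commutes with $X$, so $\theta$ is constant. Near
$(x,y)=(3,0)$ we have $G_{ww}\ge\frac12$. Thus $y$ reaches zero in time
$O(y(0)^{1-r})$, during which $x$ stays near $3$.

\emph{The iteration.} Use the first quadratic and the same box, with
$t\le\delta^2$. Since $p\ge\frac12$, both $V_{ww}/y$ and $V_{uw}^2/y$ are bounded.
Hence $x_+=x-tV_{uu}+O(t^2)$ and $|\theta_+-\theta|\le Cty^p$. The smaller
eigenvalue is at most the Schur complement of the $uu$ entry, so
\[
y_+\le y-tV_{ww}\bigl(1+O(t)\bigr)-\frac{t^2V_{uw}^2}{x}\bigl(\tfrac12+O(t)\bigr)
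\le y-\tfrac14ty^{2p}.
\]
Therefore $|\theta_+-\theta|\le C\int_{y_+}^ys^{-p}ds$, and the iterates stay in
the box as before.
\end{proof}

\subsection{Winding}

In the remaining cases $M$ is unbounded, so a very small force can turn the
leading eigenvector. We drive that eigenvector around a closed curve. The gradient
always has a negative direction, but the motion mixes the other eigendirections
so that each sees a positive average. The force comes from a flat perturbation
along a spiral, as in the classical nonconvergent gradient flows described in
\cite{ama}. The difficulty is to make this compatible with convexity, and the
first lemma supplies a curve for which it is.

\begin{lemma}[The curve]
\label{lem:curve}
There are a skew matrix $A$ on $\R^5$ with $e^{2\pi A}=I$, a unit vector $u_0$, a
unit vector $\nu\perp u_0,Au_0$, and a symmetric operator $H$ on $u_0^\perp$ with
the following properties. Put $u(\theta)=e^{\theta A}u_0$,
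$\Pi=I-u_0u_0^\top$ and $A_0=\Pi A\Pi$. The map
$\theta\mapsto u(\theta)u(\theta)^\top$ embeds $\R/2\pi\mathbb Z$ and has
positive-definite mean. The matrix $B_0=\Pi+[A_0,H]$ satisfies
\begin{equation}
v^\top B_0v\le-|\Pi v|^2\qquad\text{for all }
v\in\mathcal C:=\{u(\theta):\theta\in\R\}\cup\operatorname{span}(Au_0,\nu).
\label{eq:B0}
\end{equation}
\end{lemma}

\begin{proof}
Write vectors as $(a_0\xi_0,a_1\xi_1,a_1\eta_1,a_2\xi_2,a_2\eta_2)$, where
$(a_0^2,a_1^2,a_2^2)=(\frac14,\frac16,\frac7{12})$. Let $A$ annihilate the first
coordinate and send $(\xi_k,\eta_k)$ to $(-k\eta_k,k\xi_k)$. Let $u(\theta)$ have
$\xi_k=\cos k\theta$ and $\eta_k=\sin k\theta$. The embedding and mean properties
are immediate. Consider the quadratic form
\[
Q=\eta_1\bigl(\eta_1-\tfrac12\eta_2\bigr)-\tfrac12(\xi_0-\xi_1)(\xi_0-\xi_2).
\]
Its four linear factors vanish at $u_0$, so $Q(v)=Q(\Pi v)$. At $u(\theta)$ both
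products equal $\sin^2\theta\,(1-\cos\theta)$, so $Q(u(\theta))=0$. The form also
vanishes on the plane $\{\eta_2=2\eta_1,\ \xi_0=\xi_1\}\cap u_0^\perp$, which
contains $Au_0$. Choose $\nu$ in this plane. Then $Q=0$ on $\mathcal C$.

For $m\in\{\frac12,2\}$, let $v_m$ have $\xi_k=1/(k^2-m)$ and $\eta=0$, and put
$w_m=Av_m$. The choice of the $a_k$ gives $v_m\perp u_0$. Also $w_m\perp u_0$ and
$Aw_m=-u_0-mv_m$. So $A_0$ rotates the plane spanned by $v_m,w_m$ with frequency
$\sqrt m$, and $|w_m|^2=m|v_m|^2$. The trace of $Q$ on that plane is
$(Q(v_m)+Q(w_m)/m)/|v_m|^2$. The numerators are
\[
-\tfrac{32}7+\tfrac{48}7>0\quad(m=\tfrac12),\qquad
\tfrac14+\tfrac34>0\quad(m=2).
\]
The map $H\mapsto[A_0,H]$ is skew on the symmetric operators of $u_0^\perp$. Since
the two frequencies are distinct and nonzero, its kernel is spanned by the
projectors onto the two planes. Hence $Q=\bar Q+[A_0,H_1]$ with $\bar Q$ in that
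kernel, and the positive traces give $\bar Q\succ0$ on $u_0^\perp$. Choose
$\lambda$ with $\lambda\bar Q\succeq2\Pi$ and put $H=\lambda H_1$. Then
$B_0=\Pi+\lambda Q-\lambda\bar Q$ satisfies \eqref{eq:B0}.
\end{proof}

Put $J=\nu u_0^\top-u_0\nu^\top$, $u(\theta,z)=e^{\theta A}e^{zJ}u_0$ and
$S(\theta,z)=u(\theta,z)u(\theta,z)^\top$. For small $|z|$, the map $S$
parameterizes an embedded ribbon $\Sigma$ around the circle $\Gamma=\{z=0\}$. Call
a smooth function of $\theta$ \emph{negligible} if it and each of its derivatives
decay exponentially as $\theta\to\infty$. The next lemma realizes prescribed
gradients along the spiral $z=1/\theta$. Its first step is a convex extension of
the kind studied by Ghomi \cite{ghomi}.

\begin{lemma}[Convex realization]
\label{lem:real}
Let $B(\theta,z)$ be smooth, symmetric and $2\pi$-periodic in $\theta$, with
$B(\theta,z)u(\theta,z)=0$ and
\begin{equation}
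v^\top e^{-\theta A}B(\theta,0)e^{\theta A}v<0
\qquad(v\in\mathcal C,\ \Pi v\ne0).
\label{eq:neg}
\end{equation}
Let $X(\theta)$ and $G(\theta)$ be symmetric, with $X(\theta)-S(\theta,1/\theta)$
and $G(\theta)-B(\theta,1/\theta)$ negligible. Then there is a $C^\infty$ strongly
convex $f$, with bounded Hessian and a positive-definite minimizer, such that
$\nabla f(X(\theta))=G(\theta)$ for large $\theta$ and
$f(X(\theta))\to0>f_\star$.
\end{lemma}

\begin{proof}
\emph{A convex function with gradient $B$ on the ribbon.} Regard $B$ as a field on
$\Sigma$. It is normal to $\Sigma$ because $Bu=0$. Let $\pi$ be the nearest-point
projection onto $\Sigma$, and near $\Gamma$ put
\[
g(X)=\ip{B(\pi X)}{X-\pi X}+K|X-\pi X|^2 .
\]
Then $g=0$ and $\nabla g=B$ on $\Sigma$. Differentiate $g(uu^\top)=0$ twice along a
curve in $\Sigma$. This shows that the Hessian of $g$ on its tangent vector equals
$-2\dot u^\top B\dot u$, which is positive at $\Gamma$ by \eqref{eq:neg}. For large
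$K$ the full Hessian is therefore positive definite at $\Gamma$.

By \eqref{eq:neg}, $\ip{B(T)}{T'}<0$ for distinct $T,T'\in\Gamma$, while
$\ip{B(T)}T=0$. Let $X_\star\succ0$ be the mean of $\Gamma$. Then
$\ip{B(T)}{X_\star}\le-2\eta$ on $\Gamma$ for some $\eta>0$. Near $X_\star$ put
$g(X)=-\eta+|X-X_\star|^2$. Now $g$ lies strictly above its tangents between any
two distinct points of $\Gamma\cup\{X_\star\}$. On a small compact neighborhood
$\mathcal U$ of that set we therefore have
\[
g(X)\ge g(T)+\ip{\nabla g(T)}{X-T}+c|X-T|^2\qquad(X,T\in\mathcal U),
\]
by the Hessian bound for close pairs and by compactness for the others.

Let $\hat g(X)$ be the maximum of the right-hand side over $T\in\mathcal U$. It is
defined everywhere and equals $g$ on $\mathcal U$, and $\hat g-c|\cdot|^2$ is
convex and Lipschitz. Let $\hat g_\epsilon$ be a mollification of $\hat g$. Let
$\chi$ be a cutoff supported inside $\mathcal U$ and equal to one near
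$\Gamma\cup\{X_\star\}$. Since $\chi(\hat g-\hat g_\epsilon)\to0$ in $C^2$, the
function $f_0=\hat g_\epsilon+\chi(\hat g-\hat g_\epsilon)$ is smooth and strongly
convex for small $\epsilon$. It has bounded Hessian and equals $g$ near
$\Gamma\cup\{X_\star\}$.

\emph{A flat correction.} The residual $L(\theta)=G(\theta)-\nabla f_0(X(\theta))$
is negligible, and so is $\ell(\theta)=-\int_\theta^\infty\ip L{X'}$. For large
$\theta$, the curve $X(\theta)$ has bounded derivatives, its speed is bounded
below, and its distance from $\Gamma$ is of order $1/\theta$. Comparing ribbon
coordinates gives
\[
|X(\theta')-X(\theta)|\ge c\min\{\theta'-\theta,\ \theta^{-2}\}
\qquad(\theta'>\theta).
\]
So $(\theta,\xi)\mapsto X(\theta)+\xi$, for $\xi\perp X'(\theta)$ and
$|\xi|<\theta^{-3}$, is a tubular neighborhood of the tail of the curve. Its
inverse has bounded derivatives of each order. On this tube define
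\[
w(X(\theta)+\xi)=\chi_1(\theta-\theta_1)\,\chi_2(\theta^6|\xi|^2)\,
\bigl(\ell(\theta)+\ip{L(\theta)}\xi\bigr),
\]
and set $w=0$ elsewhere. Here $\chi_1$ rises smoothly from $0$ to $1$ on $[0,1]$,
while $\chi_2$ equals one near zero and vanishes beyond $\frac12$.

The function $w$ is smooth off $\Gamma$. Each of its derivatives is exponentially
small in $\theta$, hence smaller than any power of the distance to $\Gamma$. So $w$
is smooth everywhere, and its $C^2$ norm tends to zero as $\theta_1\to\infty$. For
$\theta>\theta_1+1$ we have $\nabla w(X(\theta))=L(\theta)$. With $\theta_1$ large,
$w$ vanishes near $X_\star$, and $f=f_0+w$ has all the stated properties.
\end{proof}

\begin{proposition}[Winding]
\label{prop:wind}
Suppose that $r>1$ and $p>1$, or that $r=1$ and $p\ge1$. Then there are an
objective and a trajectory as in Theorem~\ref{thm:main}(iii).
\end{proposition}

\begin{proof}
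We prescribe a trajectory and compute the gradient it requires. Fix $a>0$. Let
$W(\theta)$ be an orthogonal matrix with columns indexed by $0,\dots,4$ and with
column $0$ equal to $u_0$. Let $\hat y_1(\theta),\dots,\hat y_4(\theta)$ be
positive. All of these are smooth and $2\pi$-periodic, and are chosen below. Put
\[
O(\theta,z)=e^{\theta A}e^{zJ}W(\theta),\qquad
\Omega=O^\top(\partial_\theta-z^2\partial_z)O .
\]
With $t=e^{a\theta}$ and $z=1/\theta$, define
\[
X=O\diag(d_0,\dots,d_4)\,O^\top,\qquad d_0=1,\qquad h_0(d_i)=t\,\hat y_i(\theta).
\]
Here $h_0(x)=x^{1-r}/(r-1)$ if $r>1$, and $h_0(x)=-\log x$ if $r=1$, so that $h_0$
differs from $h$ by a constant. The difference $X-S(\theta,1/\theta)$ is
negligible. Differentiating in $t$ shows that \eqref{eq:flow} holds exactly when,
in the frame $O$,
\begin{equation}
G_{00}=0,\qquad G_{ii}=\hat y_i+\frac{\hat y_i'}a\quad(i\ge1),\qquad
G_{ij}=\frac{\Omega_{ij}\,(d_i-d_j)}{a\,t\,\phi(d_i,d_j)}\quad(i\ne j).
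\label{eq:req}
\end{equation}
It remains to make this $G$ satisfy the hypotheses of Lemma~\ref{lem:real}.

\emph{The case $r>1$, $p>1$.} Let $W$ be constant and diagonalize $H$, with
eigenvalues $H_i$, and put $\hat y_i=1+aH_i$. The entries $G_{0i}$ and all their
$\theta$-derivatives are $O(t^{-1}d_i^{-q})=O(t^{-(p-1)/(r-1)})$. They are
negligible because $p>1$. For distinct $i,j\ge1$,
\[
G_{ii}=1+aH_i,\qquad G_{ij}=\Omega_{ij}(\theta,z)\,\frac{H_j-H_i}{M(d_i,d_j)} .
\]
The ratios $d_i/d_j$ are constant, so these formulas define a smooth periodic
field $B(\theta,z)$, with row and column $0$ equal to zero. At $z=0$ we have
$\Omega=W^\top AW$. As $a\to0$ we have $M(d_i,d_j)\to1$, and so
$e^{-\theta A}B(\theta,0)e^{\theta A}\to B_0$. By \eqref{eq:B0}, condition
\eqref{eq:neg} holds for small $a$.

\emph{The case $r=1$, $p\ge1$.} Take four translates of a smooth bump on the
circle, with values in $[0,1]$ and with disjoint arcs as supports, whose sum $\chi$
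has mean $\bar\chi>\frac12$. On the $k$th arc, let columns $1$ to $4$ of $W$ be a
fixed eigenbasis of $B_0$ on $u_0^\perp$, shifted cyclically by $k$. Choose signs so
that the four frames have the same orientation, and join them smoothly in the
gaps. In the frame $W$, the matrix $\chi B_0-(1-\chi)\Pi$ is diagonal for every
$\theta$, and it satisfies \eqref{eq:B0}. Since $\tr B_0=4$, each of its four
diagonal entries on $u_0^\perp$ has mean $2\bar\chi-1>0$.

Add distinct constants in $(0,\frac12)$ to these entries, and call the results
$b_i(\theta)$. Then $B=O\diag(0,b_1,\dots,b_4)O^\top$ satisfies \eqref{eq:neg}, and
the $b_i$ have distinct positive means. Put
\[
\hat y_i(\theta)=a\int_0^\infty e^{-as}\,b_i(\theta-s)\,ds ,
\]
so that $G_{ii}=b_i$. As $a\to0$, each $\hat y_i$ tends uniformly to the mean of
$b_i$. For small $a$, the functions $\hat y_0=0,\hat y_1,\dots,\hat y_4$ are
therefore uniformly separated, and the last four are positive. By \eqref{eq:req},
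\[
G_{ij}=\pm\frac{\Omega_{ij}}{at}\,\gamma\bigl(t|\hat y_i-\hat y_j|\bigr),\qquad
\gamma(s)=\frac{2(1-e^{-s})}{e^{-ps}+e^{-qs}}\qquad(i\ne j).
\]
Since $q\le0$, the function $\gamma$ is bounded at infinity and its derivatives
decay exponentially there. So all off-diagonal entries are negligible.

In both cases Lemma~\ref{lem:real} gives an $f$ for which the tail of $X$ solves
\eqref{eq:flow} and has limiting value $0>f_\star$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The first case uses only the
homogeneity of $\phi$ and the negligibility of $G_{0i}$. It therefore applies to
the log-Euclidean weight $((x-y)/\log(x/y))^2$ as well, for which
$G_{0i}=O(t^{-1}\log^2t)$.

\section{ANALYTIC OBJECTIVES}
\label{sec:analytic}

The winding objectives are smooth but not analytic. For BW this is unavoidable.
Its flow lifts to the Euclidean gradient flow of $U\mapsto f(UU^\top)$, whose
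bounded trajectories have finite length for analytic $f$ by \L{}ojasiewicz's
theorem (see \cite{ama}), so Proposition~\ref{prop:length} applies. For $r>2$ the
boundary is at infinite distance and this argument is unavailable. Instead we
compare the objective with a radial function along definable curves, in the manner
of Kurdyka, Mostowski and Parusi\'nski \cite{kmp}.

We use the structure generated by restricted analytic functions and real powers,
which is o-minimal and polynomially bounded \cite{miller,vddm}. In it, a definable
family of nonempty sets has a definable selection. A definable function $g(s)$ is
$C^1$ for small $s>0$. Unless it vanishes there, it satisfies $g\sim bs^l$ and
$sg'/g\to l$ as $s\to0$, for some $b\ne0$ and $l\in\R$. In particular,
$sg'\to0$ if $g$ is bounded.

\begin{proposition}[No analytic counterexample]
\label{prop:analytic}
Let $p\ge2$ and $r>2$. If $f$ is admissible and real-analytic near the closed cone,
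then $f(X(t))\to f_\star$ from every start, in every size.
\end{proposition}

\begin{proof}
Suppose that $f_\infty>f_\star$, and put $e=f-f_\infty$. Then $|G|\ge c$ along the
trajectory. Let $d=\lambda_{\min}(X)$ and $N=(\tr X^{2-r})^{-1/(r-2)}$, so that
$N\asymp d$. Since $\phi(x,y)\ge(xy)^{r/2}$, we have $D\ge cd^r$. Also
$|\dot d|\le Cd^r$ almost everywhere. These two bounds give $\liminf d=0$, then
$d(t)\le C\int_t^\infty d^r\le Ce(t)$, and also $d^{1-r}\le C(1+t)$. Thus, for
some constant $C_1$,
\begin{equation}
N\le C_1e,\qquad\int_0^\infty N^{r-1}dt=\infty .
\label{eq:Ne}
\end{equation}
Direct differentiation gives $\frac d{dt}\log(e/N)=-D/e+N^{r-2}\ip GX$. By
\eqref{eq:Ne}, there is no $s>0$ for which this derivative is eventually at most
$-sN^{r-1}$. So for each $s>0$ some positive-definite $X\in\mathcal K$ satisfies
\begin{equation}
0<e<s,\qquad N\le C_1e,\qquad\varrho^2/e<\ip GX+sN,
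\qquad\text{where }\varrho^2=DN^{2-r}.
\label{eq:curve}
\end{equation}
Select such matrices $X(s)$, with their eigenvalues and eigenvectors, definably in
$s$.

Cauchy--Schwarz on the diagonal gives $|\ip GX|\le\varrho$. So \eqref{eq:curve}
implies $\varrho\le(1+o(1))e$. For $d_i\ge d_j$, the assumption $p\ge2$ gives
$d_i^2/\phi(d_i,d_j)\le2d_j^{2-r}\le2N^{2-r}$. Therefore
\[
d_i|G_{ij}|=O(e),\qquad d_i|G_{ii}|\le(N/d_i)^{r/2-1}\varrho .
\]
In particular, $d_iG_{ii}=o(e)$ unless $d_i\asymp N$, and so
$\ip GX=O(N)+o(e)$.

Let $l,k>0$ be the exponents of $e(s)$ and $N(s)$, and expand
$se'=\ip G{sX'}$ in the eigenbasis. The eigenvectors are bounded, so their
derivatives contribute $o(e)$. The eigenvalues with $d_i\asymp N$ have
$sd_i'/d_i\to k$, and the others contribute $o(e)$. Hence
$le=k\ip GX+o(e)$. It follows that $e=O(N)$, so $l=k$ and
$\ip GX\sim e\sim\varrho$.

Put $G^+=\ip GX\,N^{r-2}X^{1-r}$, which is positive definite for small $s$.
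Expanding the square gives
\[
N^r|G-G^+|^2\le\sum_{i,j}\phi(d_i,d_j)(G-G^+)_{ij}^2
=N^{r-2}\bigl(\varrho^2-\ip GX^2\bigr)=o(N^r).
\]
The limit of $X(s)$ thus has $G\succeq0$ and $\ip GX=0$. It is a minimizer with
value $f_\infty$, a contradiction.
\end{proof}

\section{CONSEQUENCES FOR TUNING}
\label{sec:tune}

\textbf{The cost inside the family.}
Let the minimizer be positive definite with condition number $\kappa$. Suppose
that the Euclidean Hessian there multiplies entry $(i,j)$ by
$c\,(d_id_j)^{-r^\star/2}$. By \cite[Proposition~6]{li}, the Riemannian Hessian
then has condition number
\begin{equation}
\kappa_{p,q}=\max\Bigl\{\kappa^{|r-r^\star|},\
\kappa^{|r-r^\star|/2}\cosh\bigl(\tfrac{p-q}2\log\kappa\bigr)\Bigr\}.
\label{eq:kappa}
\end{equation}
It equals one at $p=q=r^\star/2$. By Theorem~\ref{thm:main}, that member is
universal in all sizes only when $r^\star=2$.

\begin{corollary}[The price of universality]
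\label{cor:price}
Let $r^\star>0$ and $\omega=\max\{1-r^\star/2,\ r^\star-2\}$. The infimum of
$\kappa_{p,q}$ over the members that are universal in all sizes lies between
$\frac12\kappa^\omega$ and $\kappa^\omega$.
\end{corollary}

\begin{proof}
These members have $p=1$ and $r\le2$. The first term in \eqref{eq:kappa} is at
least $\kappa^{r^\star-2}$. Since $|r-r^\star|+|p-q|\ge2p-r^\star$, the second is at
least $\frac12\kappa^{1-r^\star/2}$. The choice $q=\min\{1,r^\star/2\}$ gives
$\kappa^\omega$.
\end{proof}

\textbf{A safeguard.}
This cost disappears outside the family, because Section~\ref{sec:conv} allows
any mirror-like weight. For a member $\phi$ with $r>1$ and a number
$\Lambda\ge1$, define
\begin{equation}
\tilde\phi=\min\bigl\{\Lambda\phi_h,\ \max\{\phi_h/\Lambda,\ \phi\}\bigr\}.
\label{eq:clip}
\end{equation}
This weight is still homogeneous of degree $r$. A second construction works for
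every $r$. Fix $\epsilon>0$ and a smooth decreasing $\tilde h$ with
$-1/\tilde h'(x)=x^r$ for $x\ge\epsilon/2$ and $-1/\tilde h'(x)=x^2$ near zero. Let
$\chi$ rise smoothly from $0$ to $1$ on $[\epsilon/2,\epsilon]$, and define
\begin{equation}
\tilde\phi(x,y)=\chi(x)\chi(y)\,\phi(x,y)
+\bigl(1-\chi(x)\chi(y)\bigr)\phi_{\tilde h}(x,y).
\label{eq:cut}
\end{equation}

\begin{corollary}[Tuning with a global guarantee]
\label{cor:safe}
With either weight $\tilde\phi$, the flow \eqref{eq:flow} and the iteration
\eqref{eq:iter} minimize every admissible objective from every start. If
$X_\star\succ0$ is a minimizer, then for large $\Lambda$, or for
$\epsilon<\lambda_{\min}(X_\star)$, the Riemannian Hessian at $X_\star$ is that of
the original member.
\end{corollary}

\begin{proof}
In \eqref{eq:clip} the new $M$ is the old one clipped to $[1/\Lambda,\Lambda]$, and
it has a limit as $y/x\to0$. In \eqref{eq:cut} the new $M$ is continuous, and it
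equals one when $\min\{x,y\}\le\epsilon/2$. So Propositions~\ref{prop:conv}
and~\ref{prop:iter} apply to both. Under the stated conditions the metric is
unchanged near $X_\star$.
\end{proof}

\section{CONCLUSION}

In the $(p,q)$ family, the conditioning floor of \cite{li} depends on $p+q$, while
global convergence also depends on $\max\{p,q\}$. In sizes five and above, the
members that minimize every admissible objective are exactly those on the
half-open segment from Bures--Wasserstein to affine-invariant geometry. Any other
member can be made globally convergent by changing its weight near the boundary,
without changing its conditioning at an interior solution.

Three finer questions are not settled here. The winding construction gives one
trajectory in size five, and we do not know whether it can attract an open set of
starts. We have not determined the smallest size in which winding occurs. For
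analytic objectives, convergence fails when $p<1$ or $r<1$, and it holds on the
closed segment and when $p\ge2$, $r>2$. The other members, including the diagonal
ones with $2<r<4$, remain undecided for that smaller class of objectives.

\end{document}
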